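# Self-Adaptation and Global Convergence: The Law for Rough Gaussian Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolution strategies that adapt their step size by a success rule may miss the global optimum, and repeated runs are the customary remedy. Here the success probability of one run is determined for objective functions drawn from an $n$-dimensional Gaussian field of smoothness $H\in(0,2)$. This class contains Brownian motion as well as continuously differentiable Matérn fields. The strategy is elitist, its mutation density is positive with tails $O(|z|^{-2n})$, and $L_j$ failures halve a step size of order $2^{-j}$, where $L_j\le L_{j+1}\le\frac32L_j$. Given that the global minimizer keeps a fixed distance from the boundary, it is located to within $2^{-k}$ with probability $\exp(-\Theta(\sum_{j\le k}L_j^{-H/n}))$, up to constant factors. If the series diverges, as it does for the ordinary $1/5$-rule, then with probability one the run does not accumulate at any interior *local* minimizer. If it converges, then for almost every function an interior global minimizer is the limit with positive probability.

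## 1 Introduction

The $1/5$-success rule of Rechenberg (1973) lengthens the steps of an evolution strategy (ES) when improvements are frequent and shortens them when they are rare. Rudolph (1999; 2001) constructed a continuous function on which this form of self-adaptation misses the global optimum with positive probability, for Gaussian and for Cauchy mutations. He also argued that the defect need not matter in practice. A run that enters a convex vicinity of a good optimum converges quickly, and repeated runs will enter one if these vicinities are large enough. He asked for rigorous statements to replace this argument.

Subsequent theory has mainly strengthened its local part. Morinaga et al. (2022) bounded the linear convergence rate of the $(1+1)$-ES on locally strongly convex functions. Gissler (2026) proved that a non-elitist ES converges linearly with high probability when started near a nondegenerate minimum. For much more general functions, Glasmachers (2020) gave conditions under which the $(1+1)$-ES has a critical limit point, together with examples of premature convergence. These results do not say how often a run succeeds on a typical continuous function, or how this depends on the speed of adaptation.

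The usual meaning of "typical" in global optimization is the Wiener measure. Under this measure, Calvin (2007) showed that every algorithm has mean error at least $\exp(-ct/\log t)$ after $t$ evaluations. Grill et al. (2018) reached accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations by a method that stores all its samples. Both results are one-dimensional, and neither describes where a step size rule ends up.

Here these questions are answered for Gaussian fields of any dimension $n$ and any smoothness $H\in(0,2)$, under the assumptions of Section 2. Let $L_j$ be the number of failures that halve a step size of order $2^{-j}$, and put

$$\Lambda_k=\sum_{j=0}^k L_j^{-H/n}.$$

Given that the global minimizer stays at a fixed distance from the boundary, a run locates it to $k$ binary digits with probability between $c\,e^{-C\Lambda_k}$ and $C\,e^{-c\Lambda_k}$ (Theorem 1). For the ordinary rule, where $L_j=L$ is constant, accuracy $\varepsilon$ is therefore reached with probability $\varepsilon^{\Theta(L^{-H/n})}$. Convergence of the series also decides whether an interior local minimizer can be approached at all (Theorem 2). In particular, the ordinary rule almost surely approaches none, even when $H>1$ and the function is continuously differentiable.

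Section 2 sets out the scenario and the auxiliary results. Section 3 contains the analysis, Section 4 treats related algorithms, and Section 5 returns to the question of repeated runs.

## 2 Description of the Scenario

### 2.1 Algorithm

Let $|\cdot|$ be the maximum norm, $B(x,r)$ the closed ball in this norm, and $r_j=2^{-j}$. The function $f$ is to be minimized over a closed cube $K\subset\mathbb R^n$. Starting from $X_0\in K$ and $\ell_0>0$, the algorithm generates the offspring $Y_t=X_t+\ell_tZ_t$. The step is a *success* if $Y_t\in K$ and $f(Y_t)<f(X_t)$. With $\ell_t=2^{-u_t}$,

$$(X_{t+1},u_{t+1})=\begin{cases}(Y_t,\;u_t-\beta/L(u_t))&\text{after a success,}\\ (X_t,\;u_t+1/L(u_t))&\text{otherwise.}\end{cases}\tag{1}$$

Here $\beta\ge-1$ is fixed, $L(u)=L_j$ for $u\in[j,j+1)$ with $j\geq 0$, and $L(u)=L_0$ for $u<0$. The *damping sequence* satisfies

$$0<L_{\min}\le L_j\le L_{j+1}\le\tfrac32L_j .$$

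Constant damping with $\beta>0$ is the algorithm of Rudolph (1999), with $\gamma_1=2^{\beta/L}$ and $\gamma_2=2^{-1/L}$. The value $\beta=4$ gives the $1/5$-rule, and $\beta=-1$ gives a predetermined schedule.

The $Z_t$ are independent and identically distributed. Their density is bounded away from zero on compact sets and is at most $C(1+|z|)^{-2n}$. This covers Gaussian mutations for every $n$ and Cauchy mutations for $n=1$. At distance at least $r_j$ from the parent, the density of the offspring is then at most

$$C\,\ell_t^{\,n}(\ell_t+r_j)^{-2n}\le C\,r_j^{-n}\,2^{-n|u_t-j|}.\tag{2}$$

Put $\delta_j=L_j^{-H/n}$ and $m_j=\max\{0,\lceil n^{-1}\log_2L_j\rceil\}$. The sequence $m_j$ is nondecreasing, and

$$m_j\le m_0+j,\qquad c\,2^{nm_j}\le L_j\le2^{nm_j},\qquad \delta_j\asymp2^{-Hm_j},\qquad \delta_jm_j\le C.\tag{3}$$

### 2.2 Test Problems

Let $f=g+W$, where $g\in C^2(\mathbb R^n)$ is deterministic and $W$ is a continuous centered Gaussian field, independent of the mutations, with $W(0)=0$ and

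$$\mathsf E\,(W(x)-W(y))^2=\int|e^{i\omega\cdot(x-y)}-1|^2S(\omega)\,d\omega .$$

The even function $S$ satisfies $\int\min(1,|\omega|^2)S(\omega)\,d\omega<\infty$ and, for some $H\in(0,2)$,

$$c\,(1+|\omega|)^{-n-2H}\le S(\omega)\le C\,|\omega|^{-n-2H}.\tag{4}$$

Examples are fractional Brownian fields with Hurst index $H<1$ and Matérn fields of smoothness $H<2$, each with any positive amplitude. Additive constants in $f$ are irrelevant and will be ignored.

A continuous Gaussian process on a compact metric space whose increments have nonzero variance almost surely has a unique minimizer (Kim and Pollard 1990, Lemma 2.6). Write $x^*=x^*(f)$ for the minimizer on $K$ and $f^*=f(x^*)$. Fix $d>0$ smaller than half the side of $K$ and let

$$I=\{\operatorname{dist}(x^*,\partial K)\ge d\}.$$

The performance of a run is measured by

$$D=\limsup_{t\to\infty}|X_t-x^*|,\qquad \Delta=\inf\{|x-x^*|:x\in\{X_0,Y_0,Y_1,\dots\}\}\le D .$$

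The points $X_0,Y_0,Y_1,\dots$ are called *trial points*. The symbol $\mathsf P_f$ denotes probability over the mutations for fixed $f$, whereas $\mathsf P$ and $\mathsf E$ also average over $f$.

The positive constants $c,C$ may depend on $n,H,K,g,S,\beta,L_{\min},d$ and the mutation distribution. They never depend on $j$, $k$, $X_0$ or otherwise on the damping sequence. They depend on $\ell_0$ only in Section 3.1 and its consequences.

### 2.3 Auxiliary Results on the Algorithm

In this subsection $f$ is any continuous function, and $V(x)=\operatorname{vol}\{y\in K:f(y)<f(x)\}$.

**Lemma 1** *Let $\psi>0$ satisfy $\psi(u)\le2^{-n(u-j)}$ and $|\log_2\psi(u)-\log_2\psi(v)|\le n|u-v|$. Then*

$$\mathsf E_f\sum_{t\ge0}\psi(u_t)\le C\Big(\int_{u_0}^\infty L(v)\psi(v)\,dv+\frac{V(X_0)}{r_j^n}\Big).$$

**Proof:**
Let $\Phi(u)=\int_u^\infty L\psi$, and let $p$ be the success probability in the current state $(x,u)$, with $\ell=2^{-u}$. Since $L$ is nondecreasing, a failure lowers $\Phi$ by at least $c\psi(u)$ and a success raises it by at most $C\psi(u)$. The expected change of $\Phi$ is thus at most

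$$\psi(u)(-c+Cp)\le\psi(u)(-c/2+C'p^2).$$

The next estimate is due to Glasmachers (2020). The improving points $y$ with $V(y)\ge V(x)-v$ have volume at most $v$, and the offspring density is at most $C\ell^{-n}$. Taking $v=p\ell^n/(2C)$ shows that $V$ drops in expectation by at least $cp^2\ell^n\ge cp^2\psi(u)r_j^n$.

Hence, for large $C''$, the nonnegative quantity $\Phi+C''V/r_j^n$ drops in expectation by at least $c\psi(u)/2$ per step. Summation over $t$ gives the claim. □

The choice $\psi(u)=\min\{1,2^{-n(u-j)}\}$ shows that $u_t\to\infty$ almost surely. For $\psi(u)=2^{-n|u-j|}$ the integral is at most $CL_j$ whatever $u_0$ is, because $3/2<2^n$.

**Lemma 2** *Let a lower level set $U$ of $f$ on $K$ be contained in two balls $U_a,U_b$ of radius $17\rho$, where $\rho\le r_j$ and the distance between the balls is at least $r_j$. If $X_0\in U\cap U_a$, then for every $\ell_0$ the probability that some offspring falls into $U_b$ is at most $CL_j(\rho/r_j)^n$.*

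**Proof:**
The parent stays in $U_a$ until this happens. Sum the bound (2), multiplied by the volume of $U_b$, over all steps. Then apply Lemma 1 with $\psi(u)=2^{-n|u-j|}$ and $V(X_0)\le Cr_j^n$. □

### 2.4 Auxiliary Results on the Test Problems

Realize $W$ as a spectral integral of white noise. Every $h\in C_c^\infty(\mathbb R^n)$ then corresponds to a shift of the noise, with inner product

$$\langle h,h'\rangle=(2\pi)^{-2n}\int\hat h\,\overline{\hat h'}\,S^{-1}d\omega ,$$

and to a centered Gaussian variable $\xi(h)$ of variance $\|h\|^2$. The shift turns $f$ into $f+h$ and $\xi(h')$ into $\xi(h')+\langle h,h'\rangle$. Functionals of the noise are written as functionals of $f$.

Three standard facts are used (Bogachev 1998; Adler and Taylor 2007).

- *Cameron–Martin formula.* For $\Psi\ge0$, $\;\mathsf E\Psi(f)=\mathsf E[\Psi(f+h)e^{-\xi(h)-\|h\|^2/2}]$. In particular $\mathsf P(I)>0$, since one may subtract a large bump near the center of $K$.
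- *Concentration.* A finite supremum $R$ of a separable family of jointly Gaussian variables with variances at most $\sigma^2$ satisfies $\mathsf P(R>\mathsf ER+x)\le e^{-x^2/2\sigma^2}$ for $x>0$.
- *Dudley's bound.* Consider a centered Gaussian process on a bounded Euclidean set, with bounded variances and with increment variances at most $C\varepsilon^H$ at distance $\varepsilon$. Its expected supremum is bounded in terms of these data.

Fix three smooth functions with values in $[0,1]$:

- $\varphi$ equals $1$ on $B(0,2)$ and is supported in $B(0,3)$;
- $\chi$ equals $1$ on $B(0,16)$ and is supported in $B(0,17)$;
- $\mu$ equals $1$ for $1\le|x|\le4$, vanishes at $0$, and is supported in $B(0,5)$.

For $\alpha\in\{\varphi,\chi,\mu\}$, $i\geq0$ and $y\in r_i\mathbb Z^n$, the function $\alpha_{i,y}(x)=r_i^H\alpha((x-y)/r_i)$ is called a *bump of scale $i$*. For $j\ge i$, the lower bound in (4) gives

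$$|\langle\alpha_{i,y},\alpha'_{j,z}\rangle|\le Cr_j^{H+n}\int|\hat\alpha_{i,y}|(1+|\omega|)^{n+2H}d\omega\le C(r_j/r_i)^{H+n}.\tag{5}$$

The roughness at scale $i$ is measured by

$$\Omega_i(x)=r_i^{-H}\sup_{|v|\le32r_i}|f(x+v)+f(x-v)-2f(x)|,\qquad \Xi_i(x)=\max_{\alpha,\;|y-x|\le32r_i}|\xi(\alpha_{i,y})|,$$

$$N_i(x)=\sup_{x'\in K}\big(\max\{\Omega_i(x'),\Xi_i(x')\}-|x'-x|/r_i\big).$$

For $x\in K$ one has $N_i(x)\ge\Omega_i(x),\Xi_i(x)$, and $N_i$ is Lipschitz in $x$ with constant $1/r_i$. Abbreviate $N_i=N_i[f]=N_i(x^*(f))$, and put $N_i(x)=0$ for $i<0$. Since $f(x^*-v)\ge f^*$,

$$f(x^*+v)-f^*\le\Omega_i(x^*)\,r_i^H\qquad\text{if }|v|\le32r_i\text{ and }x^*\pm v\in K.\tag{6}$$

**Lemma 3** *Let $i(j)$ be a strictly increasing integer sequence with $i(j)\le2j+m_0+l$, where $l\ge0$. Then*

$$\mathsf E\sum_{j\le k}\delta_jN_{i(j)}^2\le C(1+l)(1+\Lambda_k),\qquad \mathsf P\Big(\sum_{j\le k}\delta_jN_{i(j)}>C(1+l)(1+\Lambda_k)\Big)\le e^{-\Lambda_k}.$$

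**Proof:**
The second differences of $g$ contribute a bounded amount to $\Omega_i$. Apart from deterministic terms, $N_i(x)$ is therefore a supremum of variables of two types: $\pm\xi(\alpha_{i,y})$, and second differences of $W$ divided by $\pm r_i^H$. If $v_i$ is any such variable of scale $i$, then

$$\operatorname{Var}\sum_ic_iv_i\le C\sum_ic_i^2.\tag{7}$$

It suffices to check the two types separately. For the first, (7) follows from (5). For the second, put $\vartheta(s)=s^{-H}\min(1,s^2)$. By (4) the variance is at most

$$C\int\Big(\sum_i|c_i|\,\vartheta(r_i|\omega|)\Big)^2|\omega|^{-n}d\omega .$$

Since $0<H<2$, both $\sum_i\vartheta(r_i|\omega|)$ and $\int\vartheta(r_i|\omega|)|\omega|^{-n}d\omega$ are bounded. The Cauchy–Schwarz inequality now gives (7).

Next rescale a cube of side $r_i$ to unit size. The second difference has the multiplier $e^{i\omega\cdot x}(2\cos(\omega\cdot v)-2)$. Moving $(x,v)$ by $\varepsilon$ changes it by at most $C\varepsilon|\omega|^2$ for $|\omega|\le1$, and by at most $C(\varepsilon|\omega|)^{H/2}$ for $|\omega|\ge1$. The increment variances are thus $O(\varepsilon^H)$. By Dudley's bound and concentration, the supremum of $\max\{\Omega_i,\Xi_i\}$ over such a cube has bounded mean and Gaussian tails. Only $O(p^{n-1})$ cubes lie at distance about $pr_i$ from $x$, and these carry a penalty of about $p$. Hence $\mathsf EN_i(x)^2\le C$.

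For fixed $x$, the variable $(\sum_{i\le k}N_i(x)^2)^{1/2}$ is the supremum of $\sum c_iN_i(x)$ over nonnegative unit vectors. Its mean is at most $C\sqrt{k+1}$, and by (7) it concentrates with bounded $\sigma$. A union bound over an $r_k$-net of $K$, which has $O(2^{nk})$ points, and the Lipschitz property yield

$$\mathsf E\sup_{x\in K}\sum_{i\le k}N_i(x)^2\le C(k+1).$$

Because $\delta_j$ is nonincreasing, summation by parts gives

$$\mathsf E\sup_x\sum_{j\le k}\delta_jN_{i(j)}(x)^2\le C\big(\Lambda_k+\delta_0(m_0+l+1)\big).$$

With (3) this is the first claim. Since $N\le1+N^2$, it also bounds the mean of $\sup_x\sum_{j\le k}\delta_jN_{i(j)}(x)$. By (7) this supremum concentrates with $\sigma^2\le C\sum_{j\le k}\delta_j^2\le C\Lambda_k$, which gives the second claim. □

**Lemma 4** *On an event $A$, let $G=f+h$, where $h$ is chosen measurably, depending on $f$, from a countable set. Suppose that $\|h\|\le C_0$ and $|\xi(h)|\le C_0$ on $A$, and that each $G$ has at most $C_0$ preimages in $A$. Then $\mathsf E[\Psi(G);A]\le C_0e^{C_0+C_0^2/2}\,\mathsf E\Psi(f)$ for all $\Psi\ge0$.*

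**Proof:**
Let $A_h$ be the part of $A$ on which $h$ is chosen. The Cameron–Martin formula gives

$$\mathsf E[\Psi(f+h);A_h]\le e^{C_0+C_0^2/2}\,\mathsf E[\Psi(f);f-h\in A_h].$$

Now sum over $h$. □

The last lemma concerns the gap between the minimum and its competitors,

$$\Gamma_j=r_j^{-H}\big(\min\{f(x):x\in K,\ |x-x^*|\ge4r_j\}-f^*\big)\in(0,\infty].$$

**Lemma 5** *If $i\ge j+5$ and $\varepsilon>0$, then $\mathsf P(\Gamma_j\le\varepsilon\,\Omega_i(x^*))\le\varepsilon\,\mathsf E[N_iN_j]$.*

**Proof:**
Partition space into cells of side $r_j$ centered at the points $y\in r_j\mathbb Z^n$. Fix $y$, put $h=\varphi_{j,y}$, and write $f=f^\circ-\zeta h/\|h\|$. Here $\zeta=-\xi(h)/\|h\|$ is standard normal and independent of $f^\circ$.

Given $f^\circ$, the values of $\zeta$ for which $f$ has a unique minimizer, lying in the cell of $y$, form a possibly empty half-line $\mathcal H$ unbounded to the right. Along $\mathcal H$, both $x^*$ and $\Omega_i(x^*)$ are constant, because $h$ takes its maximal value throughout $B(x^*,r_j)$. The gap $\Gamma_j$, if finite, grows at rate $1/\|h\|$, because $h$ vanishes at distance $4r_j$ or more from $x^*$.

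The event in question therefore occupies an interval in $\mathcal H$ of length at most $\varepsilon\Omega_i(x^*)\|h\|$. The normal density at $\zeta_0\in\mathcal H$ equals $\mathsf E[\zeta;\zeta>\zeta_0]\le\mathsf E[|\zeta|;\zeta\in\mathcal H]$. So the cell contributes at most $\varepsilon\,\mathsf E[\Omega_i(x^*)|\xi(h)|;\,x^*\in\text{cell}]$. Summation over the cells completes the proof. □

## 3 Analysis

### 3.1 A Lower Bound on the Probability of Success

A step size that decreases slowly spends many trials at each scale, and these trials usually suffice to tell the best valley from its competitors.

**Proposition 1** *For all $k$,* $\;\mathsf E\big[-\log\mathsf P_f(D\le r_k);\,I\big]\le C(1+\Lambda_k)$.

**Proof:**
Fix $f\in I$. Let $\nu=\lceil1/L_{\min}\rceil+1$, and let $j_1$ be the least integer with $j_1\ge\max(u_0,0)$ and $r_{j_1}\le d$. Let $T_j$ be the first time at which $u_t\ge j$. It is finite by Lemma 1. For $j=j_1,j_1+\nu,j_1+2\nu,\dots$, *stage $j$* consists of the steps $T_j\le t<T_{j+\nu}$.

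Whenever $u_t$ crosses $j$ upward, it lands at or below $j+\nu-1$. From $[j,j+\nu)$ it rises by at most $1/L_j$ per step. Stage $j$ thus contains at least $\lceil L_j\rceil$ steps with $u_t\in[j,j+\nu)$.

Let $i_j$ be the least $i\ge j+\nu+5$ such that

$$\Omega_i(x^*)\,r_i^H<\Gamma_{j+\nu}\,r_{j+\nu}^H .$$

It exists because $f$ is continuous. Call stage $j$ *good* if one of its offspring falls into $B(x^*,r_{i_j})$. By (6) and the definition of the gap, all later parents then lie within $4r_{j+\nu}$ of $x^*$.

During the first stage, and during any stage that follows a good one, the parent is within $Cr_j$ of $x^*$. Each step with $u_t\in[j,j+\nu)$ then hits $B(x^*,r_{i_j})$ with conditional probability at least $c\,2^{-n(i_j-j)}$. Given the past, the stage is good with probability at least $e^{-\Theta_j(i_j)}$, where

$$\Theta_j(i)=-\log\big(1-\exp(-cL_j2^{-n(i-j)})\big).$$

It follows that $-\log\mathsf P_f(D\le r_k)\le\sum_j\Theta_j(i_j)$, the sum being taken over the stages $j\le\max(k+2,j_1)$.

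Since $\Theta_j$ is increasing,

$$\mathsf E\,\Theta_j(i_j)\le\Theta_j(j+\nu+5)+\sum_{i\ge j+\nu+5}\Theta_j(i+1)\,\mathsf P(i_j>i).$$

The first term is at most $C\delta_j$. Lemma 5 gives $\mathsf P(i_j>i)\le C2^{-H(i-j)}\mathsf E[N_iN_{j+\nu}]$. Substituting $i=j+m_j+l$ and using (3), one bounds the second term by

$$C\delta_j\sum_{l\in\mathbb Z}b_l\,\mathsf E\big[N_{j+m_j+l}^2+N_{j+\nu}^2\big],\qquad b_l=-2^{-Hl}\log\big(1-\exp(-c'2^{-nl})\big).$$

The $b_l$ decay exponentially as $l\to+\infty$ and doubly exponentially as $l\to-\infty$, so $\sum_l(1+|l|)b_l<\infty$. Summation over $j$ and Lemma 3 complete the proof. □

The stages are also short. Apply Lemma 1 at time $T_j$ with $\psi(u)=\min\{1,2^{-n(u-j)}\}$. It shows that stage $j$ has conditional expected length at most $CL_j$ if it is the first stage or follows a good one. In the same way, $\mathsf E_fT_{j_1}\le CL_{j_1}$.

### 3.2 An Upper Bound on the Probability of Success

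The function will be altered, in a region not yet sampled, so that it has two narrow pits of almost equal depth. The algorithm commits itself to one pit before it can learn which is deeper. Changing a function where it has not been sampled is a familiar device in complexity theory. The task here is to show that such a pair of pits has probability of order $\delta_j$ at scale $j$, even among the exponentially rare runs that have come that far.

By (3) there is a constant $m_*\ge5$ such that, with

$$j'=j+m_j+m_*\quad\text{and}\quad\rho=r_{j'},$$

the bound in Lemma 2 is at most $1/2$ for every $j$. Fix $j_0\ge5$ with $33r_{j_0}\le d$. Define

$$I_j=\{\operatorname{dist}(x^*,\partial K)\ge d-r_j\},\qquad A_j=I_j\cap\{\Delta\le r_j\},$$

$$F_j=\{r_{j'}\le\Delta\le32r_j\}\cap\big(\{\Delta\ge r_j\}\cup\{r_j\le D\le32r_j\}\big).$$

The events $A_j$ decrease in $j$. The event $F_j$ describes a failure at scale $j$, and at most twelve of the $F_j$ occur together.

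#### 3.2.1 Construction of Two Pits

Let $M,M'\ge1$ be constants to be chosen later. Fix $j\ge j_0$ and write $r=r_j$, $\rho=r_{j'}$. Suppose that $f\in I_j$ and $N_j[f]\le M$, and put $a=x^*(f)$. Then $B(a,32r)\subset K$, and (6) gives $f^*\le f\le f^*+Mr^H$ on this ball.

Choose $y\in r\mathbb Z^n$ with $10r\le|y-a|\le11r$ by a fixed measurable rule. For $s\in[0,M+1]$ set

$$f_s=f-6M\chi_{j,y}+3M\mu_{j,y}-s\,\varphi_{j,y},\qquad v_0=f^*-6Mr^H=f_s(a).$$

The following properties on $K$ are immediate from the shapes of the bumps.

1. Outside $B(y,17r)$ one has $f_s=f\ge f^*$. On $B(y,16r)$ one has $f_s<f^*$.
2. For $|x-y|\ge r$ one has $f_s(x)\ge v_0$.
3. On $B(y,r)$ one has $f_s=f_0-sr^H$. The minimum of $f_0$ there is $v_0+s_0r^H$ for some $s_0\in[0,M]$.

Hence $b=x^*(f_{M+1})$ lies in $B(y,r)$ and minimizes every $f_s$ on that ball. Moreover $|a-b|\ge9r$. Let $\mathcal G_j$ be the event that

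$$f\in I_j,\qquad N_j[f]\le M,\qquad N_{j'}[f]\le M',\qquad N_{j'}[f_{M+1}]\le M'.$$

Now let $f\in\mathcal G_j$ and

$$s_0\le s\le s_0+(\rho/r)^H.\tag{8}$$

Then $f_s(b)\le v_0$, and $f_s\ge v_0-\rho^H$ on $K$. The difference $f_s-f$ is constant on $B(a,32\rho)$, and $f_s-f_{M+1}$ is constant on $B(b,32\rho)$. By (6), $f_s\le v_0+M'\rho^H$ on both balls.

Let $z_a,z_b\in\rho\mathbb Z^n$ be grid points nearest to $a$ and $b$, and define

$$G_0=f_s-(M'+2)(\chi_{j',z_a}+\chi_{j',z_b}),\qquad G_a=G_0-2\varphi_{j',z_a},\qquad G_b=G_0-2\varphi_{j',z_b}.$$

The set $U=\{x\in K:G_0(x)\le v_0-2\rho^H\}$ satisfies

$$B(z_a,4\rho)\cup B(z_b,4\rho)\subset U\subset U_a\cup U_b,\qquad U_a=B(z_a,17\rho),\quad U_b=B(z_b,17\rho).\tag{9}$$

It is a lower level set of both $G_a$ and $G_b$, and these two functions agree outside $U$. We have $G_0\ge v_0-(M'+3)\rho^H$ on $K$, whereas $G_a(a)$ and $G_b(b)$ are at most $v_0-(M'+4)\rho^H$. So the minimizers of $G_a$ lie in $B(z_a,3\rho)$, and those of $G_b$ lie in $B(z_b,3\rho)$.

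**Lemma 6** *If $f\in\mathcal G_j$ and (8) holds, then $\mathsf P_{G_a}(F_j)+\mathsf P_{G_b}(F_j)\ge\frac12\mathsf P_f(\Delta\le r_j)$.*

**Proof:**
Drive all runs by the same mutations. Let $E$ be the event that some trial point lies in $B(y,17r)$. The functions $f,G_a,G_b$ agree outside this ball, so $E$ is the same event for all three. It contains the event that $\Delta\le r$ for $f$. On $E$, one has $\Delta\le32r$ for $G_a$ and $G_b$.

The runs on $G_a$ and $G_b$ coincide up to and including the first time $\tau$ at which the parent lies in $U$. This parent is the first trial point in $U$.

If $E$ occurs but no trial point lies in $B(y,16r)$, then $\Delta\ge r$ and $F_j$ occurs for $G_a$. If some trial point does lie in $B(y,16r)$, property 1 confines all later parents to $B(y,17r)$. Then $D\le32r$ in both runs, and three cases remain.

- If $\tau=\infty$, the two runs are identical, and (9) gives $\Delta\ge\rho$ for both functions. Their minimizers are at least $8r$ apart, so $D\ge r$ for at least one of them.
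- If $X_\tau\in U_a$, apply Lemma 2 to the run on $G_b$ from time $\tau$. With conditional probability at least $1/2$, no later offspring falls into $U_b$. Then $\Delta\ge\rho$ and $D\ge r$ for $G_b$.
- If $X_\tau\in U_b$, the same argument applies to $G_a$.

Adding the probabilities of these cases gives the claim. □

Each of the three maps $f\mapsto f_{M+1},G_a,G_b$ moves the minimizer by at most $13r$, so its image lies in $I_{j-5}$. Each also satisfies the hypotheses of Lemma 4, the last two for every fixed $s$. This is checked as follows.

*Size of the shift.* The shift is a sum of at most six bumps with bounded coefficients, so its norm is bounded by (5). The values of $\xi$ are bounded by $N_j[f]$ for the bumps at $y$ and by $N_{j'}[f]$ for those at $z_a$. For the bumps at $z_b$ they are bounded by $N_{j'}[f_{M+1}]$ plus a bounded inner product.

*Number of preimages.* The point $y$ is within $12r$ of the minimizer of the image. Given $y$, (9) places $z_b$ within $17\rho$ of a minimizer of the image over $B(y,2r)$. Likewise $z_a$ is within $17\rho$ of a minimizer over the rest of $K$. Only boundedly many choices remain.

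The map $f\mapsto f_{M+1}$ needs only $f\in I_j$ and $N_j[f]\le M$, and its constant in Lemma 4 does not involve $M'$. Denote twice this constant by $\kappa=\kappa(M)$.

Finally, the coarser scales are hardly affected. For each image $G$ and all $i\le j$,

$$|N_i[G]-N_i[f]|\le C\,2^{-(j-i)\min(H,1)},\tag{10}$$

with $C$ depending on $M$ and $M'$. Indeed $\sup|G-f|\le Cr_j^H$ controls the change of $\Omega_i$, inequality (5) controls that of $\Xi_i$, and the minimizer moves by at most $13r_j$.

#### 3.2.2 Accumulation of the Risks

**Proposition 2** *For all $k$ and all initial states,* $\;\mathsf P(I\cap\{\Delta\le r_k\})\le Ce^{-c\Lambda_k}$.

**Proof:**
Assume $k>j_0$. By Lemma 3 there is a constant $M\ge1$ such that

$$\frac1M\sum_{j\le k}\delta_j(N_j+N_{j'})\le\frac{1+\Lambda_k}8\tag{11}$$

with probability at least $1-2e^{-\Lambda_k}$. Put $M'=(\kappa+1)M$. With $[x]=\min\{1,\max\{0,x\}\}$, define

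$$\eta_j=[N_j-M+1],\qquad\eta_j'=[N_{j'}-M'+1],\qquad\pi_j=\eta_j+(\kappa+1)\eta_j' .$$

Since $\eta_j\le N_j/M$ and $\eta_j'\le N_{j'}/M'$, the penalty satisfies $\pi_j\le(N_j+N_{j'})/M$. For a small $\theta>0$ introduce the weights

$$w_j=w_j(f)=\exp\Big(\theta\sum_{j_0\le i<j}\delta_i\big(\tfrac12-\pi_i\big)\Big).$$

If $\theta$ is below a suitable constant, they have three properties for $j\geq j_0$.

(a) $w_{j+1}-w_j\le\theta\delta_jw_j(1-\pi_j)$. This follows from $e^x\le1+x+x^2$ for $|x|\le1$, since $\delta_j$ and $\pi_j$ are bounded.

(b) $w_j\le2w_i$ for $j-5\le i\le j'$. Indeed, the sum of the $\delta$'s over this range is bounded by (3).

(c) $w_j(f)\le2w_j(G)$ for each of the images $G$ above. By (10), the terms $\eta_i$ with $i<j$ and the terms $\eta_i'$ with $i'\le j$ change by a bounded total amount. The remaining indices satisfy $j-i<m_i+m_*$. For these, (3) gives $\delta_i\le C2^{-H(j-i)}$, so their total contribution is bounded as well.

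In the rest of the proof the constants $C$ do not depend on $\theta$.

Fix $j\in[j_0,k)$ and $s\in[0,M+1]$. Combine Lemma 6, property (c) and Lemma 4, the latter with $\Psi(G)=w_j(G)\mathsf P_G(F_j)\mathbf 1_{I_{j-5}}(G)$. This yields

$$\mathsf E\big[w_j;\,A_j\cap\mathcal G_j\cap\{(8)\text{ holds}\}\big]\le C\,\mathsf E[w_j;F_j\cap I_{j-5}].$$

The interval (8) has length $(\rho/r)^H\ge c\delta_j$. Integration over $s$ therefore gives

$$\delta_j\,\mathsf E[w_j;A_j\cap\mathcal G_j]\le C\,\mathsf E[w_j;F_j\cap I_{j-5}].\tag{12}$$

It remains to deal with the last condition in $\mathcal G_j$. If $\Delta\le r_j$ for $f$, then the run on $f_{M+1}$ with the same mutations has a trial point in $B(y,17r)$, and hence has $\Delta\le r_{j-5}$. Property (c) and Lemma 4 give

$$\mathsf E\big[w_j;\,A_j,\ N_j\le M,\ N_{j'}[f_{M+1}]>M'\big]\le\kappa\,\mathsf E[w_j\eta_j';A_{j-5}].$$

Moreover $1-\eta_j-\eta_j'\le\mathbf 1\{N_j\le M,\,N_{j'}\le M'\}$. These two facts imply

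$$\mathsf E[w_j(1-\pi_j);A_{j+1}]\le\mathsf E[w_j;A_j\cap\mathcal G_j]+\kappa\,\mathsf E[w_j;A_{j-5}\setminus A_{j+1}].\tag{13}$$

Let $J$ be the largest $j\in[j_0-5,k]$ for which $A_j$ occurs, and $J=j_0-5$ if there is none. By (a), (12) and (13),

$$\mathsf Ew_J=1+\sum_{j=j_0}^{k-1}\mathsf E[w_{j+1}-w_j;A_{j+1}]\le1+C\theta\sum_{j=j_0}^{k-1}\Big(\mathsf E[w_j;F_j\cap I_{j-5}]+\mathsf E[w_j;A_{j-5}\setminus A_{j+1}]\Big).$$

On each event on the right one has $j-5\le J\le j'$, so $w_j\le2w_J$ by (b). At most eighteen of these events occur together. Thus

$$\mathsf Ew_J\le1+C\theta\,\mathsf Ew_J .$$

Since $w_J$ is bounded, a sufficiently small constant $\theta$ gives $\mathsf Ew_J\le2$. This absorption step is the device of Khas'minskii (1959).

If $A_k$ and (11) both hold, then $J=k$ and $w_J\ge\exp(\theta(\Lambda_k/4-C))$. Markov's inequality yields

$$\mathsf P(A_k)\le2e^{-\Lambda_k}+Ce^{-\theta\Lambda_k/4}.$$

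The claim follows from $I\subset I_k$. □

### 3.3 Consequences

Jensen's inequality turns Proposition 1 into a lower bound for the averaged probability. Together with Proposition 2 this proves the main result.

**Theorem 1** *Under the assumptions of Sections 2.1 and 2.2, for every damping sequence and every $k\ge0$,*

$$c\,e^{-C\Lambda_k}\le\mathsf P\big(D\le2^{-k}\mid I\big)\le\mathsf P\big(\Delta\le2^{-k}\mid I\big)\le C\,e^{-c\Lambda_k}.$$ □

Now let $k\to\infty$. If $\Lambda_\infty<\infty$, Proposition 1 and monotone convergence show that $\mathsf P_f(D=0)>0$ for almost every $f\in I$. Since $d$ may be arbitrarily small, this holds for almost every $f$ with an interior minimizer.

Suppose instead that $\Lambda_\infty=\infty$. Apply Proposition 2 with $K$ replaced by a cube $K'\subset K$ with rational corners. From any fixed initial state, the algorithm on $K'$ converges to an interior minimizer of $f|_{K'}$ with probability zero. Only countably many step sizes can be reached from $\ell_0$. By Fubini's theorem, for almost every $f$ the same conclusion holds simultaneously for all such cubes, all reachable step sizes, and all starting points outside a Lebesgue null set that does not contain $X_0$. Given $f$, the law of $X_t$ is absolutely continuous apart from an atom at $X_0$. So the conclusion also holds for the algorithm on $K'$ started from the state of the original run at any fixed time.

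By (2) and Lemma 1, almost surely for every $\varepsilon>0$ only finitely many offspring in $K$ are farther than $\varepsilon$ from their parent. Suppose that an interior local minimizer $x$ is an accumulation point of the run. Almost surely $x$ is the unique minimizer on some rational cube $K'\subset K$ with $B(x,3\varepsilon)\subset K'$ for some $\varepsilon>0$. Since $f(X_t)\downarrow f(x)$, the parents eventually avoid the shell $\varepsilon\le|\cdot-x|\le3\varepsilon$, and eventually they cannot jump over it. From some time on, the run therefore coincides with a run on $K'$ and converges to $x$. This was just shown to have probability zero. Hence:

**Theorem 2** *Let the assumptions of Sections 2.1 and 2.2 hold.*

*(i) If $\sum_jL_j^{-H/n}=\infty$, in particular for every constant damping, then with probability one no accumulation point of $(X_t)$ is a local minimizer of $f$ in the interior of $K$.*

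*(ii) If $\sum_jL_j^{-H/n}<\infty$, then $\mathsf P_f(X_t\to x^*)>0$ for almost every $f$ whose global minimizer lies in the interior of $K$.* □

## 4 Extensions of the Scenario

### 4.1 Adaptation after Several Trials

Let the step size stay fixed during rounds of $m$ generations. After a round without success it is multiplied by $2^{-1/L(u)}$. After any other round it is multiplied by a factor in $[2^{-1/L(u)},2^{\beta/L(u)}]$ that is determined by the pattern of successes. Rechenberg's frequency rule is of this form.

Let $p$ be the success probability at the beginning of a round. The round contains a success with probability at most $mp$, and $V$ drops at least as much as in its first generation. So Lemma 1 holds with $t$ counting rounds. Lemma 2 acquires a factor $m$. If it is applied in the middle of a round, the remaining trials of that round add $O((\rho/r_j)^n)$ by (2). Proposition 1 uses only the first trial of each round, and in Section 3.3 the run is restarted at the beginning of a round. Nothing else changes.

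### 4.2 Multiple Offspring

Let each generation have $\lambda$ independent offspring, the best of which replaces the parent if it is better. The estimates of Section 4.1 hold with $m\lambda$ in place of $m$.

One new case arises in Lemma 6: the first generation to reach $U$ may reach both pits. Given the past, let $p_a$ and $p_b$ be the probabilities that one offspring falls into $U\cap U_a$ and $U\cap U_b$. The parent is at distance at least $r$ from one of the two balls, so (2) gives $\min(p_a,p_b)\le C(\rho/r)^n$. Conditionally on reaching $U$, the generation reaches both pits with probability at most

$$\frac{\lambda^2p_ap_b}{\max(p_a,p_b)}\le C\lambda^2(\rho/r)^n .$$

This is at most $1/2$ after enlarging $m_*$. If only one pit is reached, the former argument applies. So Lemma 6 holds with $1/4$ in place of $1/2$.

### 4.3 Starting Point and Search Space

The constants do not depend on $X_0$. The starting point may therefore be drawn at random, independently of $f$.

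Suppose further that $g(x)\ge c|x|^2-C$ and that the search space is $\mathbb R^n$. The supremum of $|W|$ over a unit cube at $x$ has mean and Gaussian tail parameter $O(1+|x|)$. By the Borel–Cantelli lemma $W(x)=o(|x|^2)$, so the lower level sets of $f$ are almost surely bounded. A run then coincides with the run on any sufficiently large cube, and every local minimizer is interior to such a cube. Altogether:

**Theorem 3** *Theorems 1 and 2 hold for the $(1+\lambda)$-ES with adaptation after $m$ generations as described above, with constants depending also on $\lambda$ and $m$, and for starting points drawn independently of $f$. If $g(x)\ge c|x|^2-C$, then Theorem 2 holds on the search space $\mathbb R^n$ without any proviso about the boundary.* □

## 5 Discussion

On the functions considered here, the failure of the success rule is not an exceptional event. With constant damping, almost every run on almost every function fails to approach an interior local minimizer. By Theorem 3 this happens even for the sphere function plus an arbitrarily small, continuously differentiable Matérn perturbation with $1<H<2$. The cause is a near tie between two valleys, which the proof exhibits with probability of order $L^{-H/n}$ per scale. For $n=1$ and $H=1/2$, the series in Theorem 2 recalls the test of Dvoretzky and Erdős (1951) for three-dimensional Brownian motion, whose modulus describes a Brownian path near its minimum.

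Repeated runs can now be assessed quantitatively. Let $0<\varepsilon<1$. By Markov's inequality and Propositions 1 and 2, outside a set of functions of conditional probability $\varepsilon$ given $I$, the expected number of independent runs needed for accuracy $2^{-k}$ lies between

$$c\,\varepsilon\,e^{c\Lambda_k}\qquad\text{and}\qquad e^{C(1+\Lambda_k)/\varepsilon}.$$

With constant damping this number is exponential in $k$, at a rate of order $L^{-H/n}$. A success probability bounded away from zero is obtained if and only if $L$ is at least of order $k^{n/H}$. For $L=k^{n/H}$, the remark after Proposition 1 shows that $O(k^{1+n/H})$ evaluations suffice to succeed with probability bounded away from zero. The target success rate and the number of offspring affect only the constants in these statements.

Several cases are not covered. The tail condition excludes the multivariate Cauchy distribution for $n\ge2$. The borderline smoothness $H=2$, minimizers on the boundary, and lognormal self-adaptation have not been treated. It also remains open whether, for constant damping, $-k^{-1}\log\mathsf P(D\le2^{-k}\mid I)$ has a limit. Theorem 1 determines its order in $L$ but not the constant.
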